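\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\Beta}{\boldsymbol{\eta}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Isc}{\mathcal{I}}
\newcommand{\Tsc}{\mathcal{T}}
\newcommand{\Hsc}{\mathcal{H}}
\newcommand{\Msc}{\mathcal{M}}
\newcommand{\Qsc}{\mathcal{Q}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\tr}{{\sf T}}

\begin{document}

\begin{center}
{\large\bf An Attainable Information Bound for Semiparametric Joint Modeling of a Longitudinal Surrogate and a Terminal Event}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In kidney disease trials, the treatment effect on the slope of glomerular filtration rate must be estimated from trajectories that end at death or kidney failure. Wang, Zhou, Parast and Greene (2024) do this under a Cox model for the terminal event, with an unspecified relationship between the marker and the Cox residual. They leave open how much efficiency can be recovered. Under smoothness and moment conditions, with errors restricted only through their conditional mean, we derive the information bound and construct a generalized least squares estimator that attains it. When the truth is a Gaussian mixed model, the same bound holds in the original model with independent errors. For such a truth, scheduled visits, and two arms without further covariates, the bound is explicit and has three consequences. First, if the censoring hazard is at most $\nu$ times the event hazard, the variance of the best linear unbiased estimator based on the measurements retained by the original method can be reduced by a factor of at most $1+\nu$, and this constant is sharp. Second, visits after a horizon set by the hazard ratio carry no information, and a nonlinear treatment effect is not identified there. Third, with equal allocation, complete follow-up and all visits before the horizon, leaving the relationship unspecified at most doubles the variance, and this constant is also sharp.

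\medskip
\noindent{\it Keywords}: artificial censoring; information bound; joint modeling; longitudinal outcome; semiparametric efficiency; terminal event
\end{abstract}

\section{Introduction}

The slope of glomerular filtration rate (GFR) is used as a surrogate endpoint in chronic kidney disease because it permits smaller and shorter trials. That advantage depends on how precisely the treatment effect on the slope can be estimated. Death and kidney failure end the GFR trajectory informatively, so precision in turn depends on what is assumed about their relationship with GFR.

Wang et al.\ (2024) proposed a semiparametric joint model in which this relationship is unspecified. In their analysis of the RENAAL trial, the standard error of the slope effect was 0.038, against 0.023 for a mixed model, a variance ratio of about 2.7. They attribute the loss of efficiency to both the model and the estimating equation, and suggest weighting the equation as future work. The two sources have different implications. A loss due to the equation can be removed by a better analysis, whereas a loss due to the model can only be removed by stronger assumptions or a different design.

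The estimating equation uses comparison sets of the type in Zeng \& Cai (2010) and Sun et al.\ (2012). With two arms it is a form of artificial censoring (Lin, Robins \& Wei, 1996; Lin \& Ying, 2003). We know of no information bound for this model. The closest bounds concern sample selection. Chamberlain (1986) and Newey \& Powell (1993) treat a selection variable that is observed only as an indicator. Chen (1997) treats the type 3 Tobit model, which has one outcome and a selection variable that follows a linear model censored at a fixed point. Our setting has repeated outcomes, an unknown baseline hazard and random censoring, and random censoring turns out to be what makes artificial censoring inefficient. Recent work on GFR truncated by death (Martinussen et al., 2026) targets joint probabilities for survival and the marker, which are different estimands.

In this paper we separate the two sources of loss. Section 2 gives a local minimax lower bound and an estimator that attains it, under the regularity conditions in the Appendix. The bound holds at every such law when the errors are only assumed to have conditional mean zero, and at Gaussian mixed models when they are assumed independent. Section 3 evaluates the bound for scheduled visits when termination happens to be ignorable. With two arms, the variance penalty of artificial censoring splits exactly into an integral against the event hazard, which cannot be avoided, and an integral against the censoring hazard, which can be removed entirely. Section 4 shows that, in a two-arm trial with hazard ratio different from one, a nonlinear treatment effect is not identified in the last part of follow-up.

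\section{Efficient Semiparametric Joint Modeling of the Longitudinal Outcome and the Terminal Event}

\subsection{Notation and Model}

The baseline covariates $\bZ$ include the treatment indicator $A$. The terminal event time $D$ has cumulative hazard $\Lambda_0(t)\exp(\Beta^\tr\bZ)$, so that $\xi=\Lambda_0(D)\exp(\Beta^\tr\bZ)$ is standard exponential. Follow-up is censored at $C\le\tau$. Put $T=D\wedge C$ and $\Delta=I(D<C)$. The marker satisfies
\begin{equation}
Y(t)=\alpha_0(t,v)+\bbeta^\tr\tilde\bZ(t)+e(t). \label{model}
\end{equation}
Here $\alpha_0$ is unknown, $v$ is latent, and $\tilde\bZ(t)\in\mathbb R^m$ is a known function of $(t,\bZ)$. In the linear model, $\tilde\bZ(t)$ contains $A$ and $At$, with coefficients $\beta_0$ and $\beta_1$. With $N$ denoting the visit process, we assume that $(v,\xi)$ is jointly independent of $(\bZ,C,N)$, as in the derivation of the estimating equation of Wang et al.\ (2024). The dependence between $v$ and $\xi$ is arbitrary.

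Let $s_1<\dots<s_J$ be the visits before $T$. We observe
\[
X=(\bZ,T,\Delta,s_1,\dots,s_J),\qquad \bY=\{Y(s_1),\dots,Y(s_J)\}^\tr .
\]
We consider two assumptions on the errors.
\begin{itemize}
\item[] Model $\Msc_0$: $e(\cdot)$ has mean zero and is independent of $(v,\xi,\bZ,C,N)$.
\item[] Model $\Msc$: $E\{e(s_j)\mid X\}=0$ for each $j$.
\end{itemize}
Model $\Msc_0$ is the one stated by Wang et al.\ (2024). The larger model $\Msc$ also lets the error variance depend on treatment, as it does in their first two simulation settings. By a {\it Gaussian mixed model} we mean a law in $\Msc_0$ for which $\alpha_0$ is nonrandom and $e$ is a Gaussian process. Gaussian random effects unrelated to $\xi$ are absorbed into $e$.

Define $U=\Lambda_0(T)\exp(\Beta^\tr\bZ)$ and $H(t,u)=E\{\alpha_0(t,v)\mid\xi>u\}$. Since $\xi$ is exponential, $E\{\alpha_0(t,v)\mid\xi=u\}=H(t,u)-\partial_uH(t,u)$. An event reveals that $\xi=U$, and censoring reveals that $\xi\ge U$. Therefore
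\begin{equation}
\mu(X):=E(\bY\mid X)=\bG\bbeta+\Tsc H,\qquad (\Tsc h)_j=h(s_j,U)-\Delta\,\partial_uh(s_j,U), \label{mean}
\end{equation}
where $\bG$ has rows $\tilde\bZ(s_j)^\tr$. Let $\br=\bY-\mu$ and $V={\rm var}(\bY\mid X)$. Let $d=\Tsc\partial_uH$, which is the derivative of $\mu$ in $U$.

Let $\Hsc$ be the Hilbert space with reproducing kernel
\[
e^{-|t-t'|}k(u-u'),\qquad k(x)=(1+|x|+x^2/3)e^{-|x|}.
\]
It consists of the functions on $\mathbb R^2$ whose derivatives $\partial_t^i\partial_u^jh$, $i\le1$, $j\le3$, are square integrable. Perturbations of the log hazard within the Cox model form the space $\Qsc$ of functions $q(t,\bZ)=\gamma^\tr\bZ+q_0(t)$ with $q_0$ bounded. We set $\|q\|^2=E\{\Delta q(T,\bZ)^2\}$. The perturbation $q$ changes $U$ at the rate
\[
Bq=\int_0^Tq(t,\bZ)\,e^{\Beta^\tr\bZ}\,d\Lambda_0(t).
\]
Define the symmetric matrix $\Isc$ by
\begin{equation}
b^\tr\Isc b=\inf_{h\in\Hsc,\ q\in\Qsc}\Big\{E\big|V^{-1/2}(\bG b+\Tsc h+d\,Bq)\big|^2+\|q\|^2\Big\}. \label{info}
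\end{equation}
The right side is a squared distance to a linear space, so it is a quadratic form in $b$. Variational expressions of this kind are familiar for conditional moment models (Chamberlain, 1992; Ai \& Chen, 2012).

\medskip
\noindent{\bf Remark 1.} Let $\Isc_0$ be defined by (\ref{info}) with $q=0$, and let $\rho^2={\rm ess\,sup}\ d^\tr V^{-1}d$. The Appendix shows that
\begin{equation}
\Isc_0/(1+4\rho^2)\preceq\Isc\preceq\Isc_0 , \label{sandwich}
\end{equation}
where $\preceq$ is the positive semidefinite order.

\subsection{Estimation}

We apply generalized least squares to (\ref{mean}) with three variance components. They account for the noise, the unknown function $H$, and the error of the Cox fit.

First, set aside a pilot sample of size $n_0$ and let $n$ be the number of remaining subjects, where $n_0\to\infty$ and $n_0/n\to0$. On the pilot sample, estimate $U$ from a Cox fit and minimize
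\[
n_0^{-1}\sum_i|\bY_i-\bG_ib-(\Tsc h)(X_i)|^2+n_0^{-1/4}(|b|^2+\|h\|_\Hsc^2).
\]
This kernel ridge regression gives plug-in estimates $\widehat\mu(\cdot)$ and $\widehat d(\cdot)$. For each value of $J$, also estimate $E(\bY\bY^\tr\mid X)$ on the pilot sample by averaging over the $\lceil n_0^{1/2}\rceil$ nearest neighbors. Subtract $\widehat\mu\widehat\mu^\tr$ and truncate the eigenvalues to $[1/c_0,c_0]$, where $c_0$ is any constant satisfying condition (C3) of the Appendix. Call the result $\widehat V(\cdot)$.

Next, fit the Cox model to the $n$ remaining subjects. Let $\widehat\Beta$ and $\widehat\Lambda_0$ be the partial likelihood and Breslow estimators, $\widehat\Omega$ the observed information per subject, and $\widehat U_i$ the fitted value of $U_i$. Put $S^{(0)}(t)=n^{-1}\sum_iI(T_i\ge t)\exp(\widehat\Beta^\tr\bZ_i)$, and let $\bar\bZ(t)$ be the correspondingly weighted mean of the $\bZ_i$. Define
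\[
\widehat\kappa_{il}=e^{\widehat\Beta^\tr(\bZ_i+\bZ_l)}\int_0^{T_i\wedge T_l}\frac{d\widehat\Lambda_0}{S^{(0)}}+\widehat\zeta_i^\tr\widehat\Omega^{-1}\widehat\zeta_l,\qquad
\widehat\zeta_i=e^{\widehat\Beta^\tr\bZ_i}\int_0^{T_i}(\bZ_i-\bar\bZ)\,d\widehat\Lambda_0 .
\]
Let $\widehat K_{il}$ be the matrix whose $(j,j')$ entry is
\[
e^{-|s_{ij}-s_{lj'}|}(1-\Delta_i\partial_u)(1-\Delta_l\partial_{u'})k(u-u')\big|_{u=\widehat U_i,\ u'=\widehat U_l}.
\]
Let $\mathbb G$ and $\mathbb Y$ stack the $\bG_i$ and $\bY_i$. The estimator is
\begin{equation}
\widehat\bbeta=(\mathbb G^\tr W^{-1}\mathbb G)^{-1}\mathbb G^\tr W^{-1}\mathbb Y,\qquad
W_{il}=I(i=l)\widehat V_i+\widehat K_{il}+n^{-1}\widehat\kappa_{il}\widehat d_i\widehat d_l^{\,\tr}. \label{est}
\end{equation}
It requires no model for the censoring or visit processes.

\medskip
\noindent{\bf Remark 2.} The kernel term in (\ref{est}) is not tuned with $n$. The observation that a fixed kernel penalty can give negligible bias and efficient weights is due to Hirshberg, Maleki \& Zubizarreta (2019), for ignorably missing data. Here the kernel is evaluated at estimated Cox residuals, and their error enters at first order.

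\subsection{Asymptotic Properties}

\noindent{\bf Theorem 1.} {\it Let $P\in\Msc$ satisfy conditions (C1)--(C5) of the Appendix, and fix $c\in\mathbb R^m$ and $\delta>0$. There is a family $\{P_\epsilon\}\subset\Msc$ with $P_0=P$, differentiable in quadratic mean, such that every sequence of estimators $\widetilde\bbeta_n$ satisfies
\[
\lim_{x\to\infty}\liminf_{n\to\infty}\sup_{|\epsilon|\le xn^{-1/2}}nE_{P_\epsilon}\big[c^\tr\{\widetilde\bbeta_n-\bbeta(P_\epsilon)\}\big]^2\ \ge\ c^\tr\Isc^{-1}c-\delta .
\]
The law of $(\bZ,C,N)$ is constant along the family. If $P$ is a Gaussian mixed model, the family can be chosen within $\Msc_0$, with $\Beta$, $\Lambda_0$ and the law of $e$ also constant.}

\medskip
\noindent{\bf Theorem 2.} {\it Let $P\in\Msc$ satisfy (C1)--(C5). Then $n^{1/2}(\widehat\bbeta-\bbeta)\to N(0,\Isc^{-1})$ in distribution, and $n(\mathbb G^\tr W^{-1}\mathbb G)^{-1}\to\Isc^{-1}$ in probability. The estimator is regular along the families constructed for Theorem 1.}

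\section{The Bound for Trials with Scheduled Visits}

Suppose that visits are scheduled at $0\le t_1<\dots<t_K<\tau$ and attended until $T$. Call a law {\it ignorable} if $H(t,u)$ does not depend on $u$ and $V$ is the leading $J\times J$ block $\Sigma_J$ of a fixed positive definite matrix $\Sigma$. Gaussian mixed models are ignorable. At these laws, the bound measures the cost of guarding against informative termination. Let $L$ be lower triangular with $L\Sigma L^\tr$ equal to the identity, and put
\[
x_k=\sum_{j\le k}L_{kj}\tilde\bZ(t_j),\qquad u_k=\Lambda_0(t_k)e^{\Beta^\tr\bZ},\qquad \bar\phi_k(u)=P(u_k<u<U).
\]
The function $\bar\phi_k$ is the population size of the comparison set used by Wang et al.\ (2024).

By the {\it two-arm design} we mean that $\bZ=A$ and $\tilde\bZ(t)=A\psi(t)$ for a known vector $\psi$, and that $T=\tau$ has positive probability in both arms. The linear model has $\psi(t)=(1,t)^\tr$. Label the arms lo and hi so that their cumulative hazards satisfy $\Lambda_\hi=\theta\Lambda_\lo$, where $\theta=e^{|\eta|}$. Let
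\[
\pi_a=P(A=a),\qquad p_a(t)=P(A=a,\,T>t),\qquad y_k=\sum_{j\le k}L_{kj}\psi(t_j).
\]
Define the {\it horizon} $t^*$ and, for $t\le t^*$, the {\it matched time} $t^+$ by
\[
\Lambda_\hi(t^*)=\Lambda_\lo(\tau),\qquad \Lambda_\lo(t^+)=\Lambda_\hi(t).
\]

\noindent{\bf Theorem 3.} {\it With scheduled visits, at an ignorable law satisfying (C1)--(C4),
\begin{equation}
b^\tr\Isc b=\sum_{k=1}^K\inf_h\Big(E\big[I(T>t_k)\{b^\tr x_k-h(u_k)\}^2\big]+\int h'(u)^2\bar\phi_k(u)\,du\Big), \label{spline}
\end{equation}
where $h$ ranges over absolutely continuous functions with square integrable derivative. In the two-arm design, $\Isc=\sum_kw(t_k)y_ky_k^\tr$, where $w(t)=0$ for $t>t^*$ and}
\begin{equation}
\frac1{w(t)}=\frac1{p_\hi(t)}+\frac1{p_\lo(t)}+\int_t^{t^+}\frac{d\Lambda_\lo(s)}{p_\lo(s)},\qquad t\le t^*. \label{w}
\end{equation}

\noindent{\bf Remark 3.} These formulas also control the bound under informative termination. Write $\Isc_\Sigma$ for the matrix given by the right side of (\ref{spline}). If $\Sigma_J/c_1\preceq V\preceq c_1\Sigma_J$, then (\ref{sandwich}) gives $\Isc_\Sigma/\{c_1(1+4\rho^2)\}\preceq\Isc\preceq c_1\Isc_\Sigma$.

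\medskip
We compare (\ref{w}) with two benchmarks. A mixed model analysis that assumes ignorable termination and fits a free mean at each visit has information $\Isc_\MM=\sum_kw_\MM(t_k)y_ky_k^\tr$, where $1/w_\MM=1/p_\hi+1/p_\lo$.

The estimating equation of Wang et al.\ (2024), with empty comparison sets omitted, uses a measurement at $t_k$ from the arm with the lower fitted hazard only if $\widehat\Lambda_0(T)\ge e^{|\widehat\eta|}\widehat\Lambda_0(t_k)$. Call these measurements, together with all those from the other arm, {\it retained}. An {\it artificial censoring estimator} is a linear function of the retained measurements, with coefficients depending on $X_1,\dots,X_n$, that is conditionally unbiased whenever the conditional mean is $\bbeta^\tr\tilde\bZ(t)$ plus a function of $t$. This class contains the original estimator. It also contains every reweighting of its equation by functions of the $X_i$ and the true covariance $\Sigma$.

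Let $\Lambda_C$ be the cumulative censoring hazard in arm lo, assumed continuous on $[0,\tau)$. Define $\Isc_\AC=\sum_kw_\AC(t_k)y_ky_k^\tr$, where $w_\AC(t)=0$ for $t>t^*$ and
\begin{equation}
\frac1{w_\AC(t)}=\frac1{p_\hi(t)}+\frac1{p_\lo(t^+)}=\frac1{w_\MM(t)}+\int_t^{t^+}\frac{d\Lambda_\lo(s)+d\Lambda_C(s)}{p_\lo(s)},\qquad t<t^*. \label{wac}
\end{equation}
The second equality follows from $p_\lo=\pi_\lo\exp(-\Lambda_\lo-\Lambda_C)$. Thus (\ref{wac}) differs from (\ref{w}) only by the integral against the censoring hazard.

\medskip
\noindent{\bf Theorem 4.} {\it Consider the two-arm design with scheduled visits, at an ignorable law satisfying (C1)--(C5). Suppose that $\eta\ne0$, that $C$ has no atom before $\tau$, and that no visit falls exactly at $t^*$.
\begin{enumerate}
\item[(a)] Every artificial censoring estimator $\widetilde\bbeta$ satisfies $n\,{\rm var}(\widetilde\bbeta\mid X_1,\dots,X_n)\succeq\Isc_\AC^{-1}+o_p(1)$, with equality for the best one.
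\item[(b)] If $d\Lambda_C\le\nu\,d\Lambda_\lo$ on $[0,\tau)$, then $\Isc^{-1}\preceq\Isc_\AC^{-1}\preceq(1+\nu)\Isc^{-1}$.
\item[(c)] If $C\equiv\tau$ and $t_K<t^*$, then $\Isc_\MM^{-1}\preceq\Isc^{-1}\preceq\pi_\lo^{-1}\Isc_\MM^{-1}$.
\end{enumerate}
For every $\theta>1$ and every allocation, the constants $1+\nu$ and $\pi_\lo^{-1}$ are best possible over such designs, even for the variance of the slope effect $\beta_1$ in a Gaussian mixed model.}

\medskip
Since $\nu$ is arbitrary, no weighting of the original equation stays within a fixed factor of (\ref{est}) over all designs. The reason is that artificial censoring discards subjects who are censored between $t$ and $t^+$. Their measurements remain useful, because the events in that interval reveal how $H(t,\cdot)$ changes across it.

\medskip
\noindent{\bf Remark 4.} The cost of the horizon persists when events are rare. Take $\Lambda_0(t)=\lambda t$, $C\equiv\tau$, $t_k=(k-1)\tau/K$ and $\psi(t)=(1,t)^\tr$. Let $e$ be a random intercept plus independent errors of constant variance. Suppose that $K'\ge2$ visits fall at or before $t^*=\tau/\theta$. As $\lambda\to0$, all nonzero weights $w$ and $w_\MM$ tend to $\pi_\lo\pi_\hi$. The slope variance is then inversely proportional to the centered sum of squares of the contributing visit times. Hence the ratio of the slope entries of $\Isc^{-1}$ and $\Isc_\MM^{-1}$ tends to $K(K^2-1)/\{K'(K'^2-1)\}$, which tends to $\theta^3$ as $K\to\infty$. For a hazard ratio of 0.7 this is 2.9. In this limit, following subjects for the terminal event alone until $\theta\tau$ removes the loss.

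\section{Nonlinear Regression for the Longitudinal Outcome}

Wang et al.\ (2024) also consider an unknown effect curve. With $\bZ=A$, their model is
\begin{equation}
Y(t)=\alpha_0(t,v)+\{\beta_0+g(t)\}A+e(t), \label{nonlin}
\end{equation}
and the effect on the slope over $[0,t]$ is $g(t)/t$. At a scheduled visit $t<t^*$, the quantity $\beta_0+g(t)$ is identified by comparing $E\{Y(t)\mid A=\hi,T>t\}$ with $E\{Y(t)\mid A=\lo,T>t^+\}$, since both contain the same term $H\{t,\Lambda_\hi(t)\}$. Identification fails after the horizon.

\medskip
\noindent{\bf Theorem 5.} {\it Let $\bZ=A$ and $\eta\ne0$. Fix a continuous, strictly increasing $\Lambda_0$, a law of $(A,C,N)$ with $C\le\tau$, and a curve $g$. Let $t_0\in(t^*,\tau)$, and let $\delta(\cdot)$ be any smooth function that vanishes on $[0,t_0]$. There are two specifications of (\ref{nonlin}) with independent errors, as in $\Msc_0$, that have effect curves $g$ and $g+\delta$ and give the same law for the observed data. In the first of them the marker is independent of $D$ given $A$.}

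\medskip
Consequently, no estimator of $g(t)$ or $g(t)/t$ is consistent throughout this model at any $t>t^*$. This includes the total slope effect at the end of the study. The consistency statement for $\widehat g$ in Wang et al.\ (2024) therefore needs a restriction on $t$, or an assumption that permits extrapolation.

\section{Numerical Study}

Table 1 evaluates (\ref{w}) and (\ref{wac}) for two designs with equal allocation and the same censoring in both arms. Design 1 has the event and censoring laws of the simulations in Wang et al.\ (2024): $\Lambda_\lo(t)=t/10$, $|\eta|=0.5$, and $C$ uniform on $(5,25)$ and capped at 15. Design 2 is hypothetical and patterned on RENAAL. It has $|\eta|=0.198$, $C$ uniform on $(2.3,4.6)$ years and capped at 4.5, and an assumed $\Lambda_\lo(t)=0.12t$.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc|cccc}
\hline
&\multicolumn{4}{c|}{Design 1 ($t^*=9.10$)}&\multicolumn{4}{c}{Design 2 ($t^*=3.69$)}\\
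Visit time&3&6&9&$>t^*$&2&3&3.5&$>t^*$\\
\hline
$w/w_\MM$&0.91&0.82&0.73&0&0.97&0.95&0.93&0\\
$w_\AC/w_\MM$&0.91&0.74&0.61&0&0.94&0.71&0.44&0\\
\hline
\end{tabular}
\caption{Information contributed by one visit, relative to a mixed model analysis, for the efficient estimator and the best artificial censoring estimator at an ignorable law.}
\end{table}

In Design 2, the unspecified relationship itself costs little at the tabulated visits before the horizon, whereas artificial censoring loses more than half of the information at 3.5 years. The overall gain for $\beta_1$ combines all visits and depends on $\Sigma$.

\section{Discussion}

For a two-arm trial with scheduled visits and a Gaussian mixed model as the truth, the gap between the best artificial censoring estimator and a mixed model analysis has three parts. The part due to censoring between $t$ and $t^+$ can be arbitrarily large, and (\ref{est}) removes it. The part due to events in that interval is unavoidable, but is at most a factor of two under complete follow-up and equal allocation. The part due to visits after the horizon is also unavoidable in the analysis, but longer follow-up for the terminal event removes it by design.

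Our results have limitations. At laws in $\Msc_0$ other than Gaussian mixed models, an estimator that exploits full independence of the errors may improve on $\Isc^{-1}$, and we have not determined the bound there. Theorem 2 requires smoothness of $H$. All statements about precision are first-order asymptotic, and we have not studied (\ref{est}) in finite samples.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

{\sc Ai, C. \& Chen, X.} (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. {\it Journal of Econometrics} {\bf 170}, 442--457.

{\sc Andersen, P. K. \& Gill, R. D.} (1982). Cox's regression model for counting processes: a large sample study. {\it Annals of Statistics} {\bf 10}, 1100--1120.

{\sc Chamberlain, G.} (1986). Asymptotic efficiency in semi-parametric models with censoring. {\it Journal of Econometrics} {\bf 32}, 189--218.

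{\sc Chamberlain, G.} (1992). Efficiency bounds for semiparametric regression. {\it Econometrica} {\bf 60}, 567--596.

{\sc Chen, S.} (1997). Semiparametric estimation of the type-3 Tobit model. {\it Journal of Econometrics} {\bf 80}, 1--34.

{\sc Efron, B. \& Johnstone, I. M.} (1990). Fisher's information in terms of the hazard rate. {\it Annals of Statistics} {\bf 18}, 38--62.

{\sc Hirshberg, D. A., Maleki, A. \& Zubizarreta, J.} (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

{\sc Lin, D. Y., Robins, J. M. \& Wei, L. J.} (1996). Comparing two failure time distributions in the presence of dependent censoring. {\it Biometrika} {\bf 83}, 381--393.

{\sc Lin, D. Y. \& Ying, Z.} (2003). Semiparametric regression analysis of longitudinal data with informative drop-outs. {\it Biostatistics} {\bf 4}, 385--398.

{\sc Martinussen, T., Holst, K. K., Pipper, C. B. \& Andersen, P. K.} (2026). A joint QoL-survival framework with debiased estimation under truncation by death. arXiv:2602.09537.

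{\sc Newey, W. K. \& Powell, J. L.} (1993). Efficiency bounds for some semiparametric selection models. {\it Journal of Econometrics} {\bf 58}, 169--184.

{\sc Stone, C. J.} (1977). Consistent nonparametric regression. {\it Annals of Statistics} {\bf 5}, 595--620.

{\sc Sun, L., Song, X., Zhou, J. \& Liu, L.} (2012). Joint analysis of longitudinal data with informative observation times and a dependent terminal event. {\it Journal of the American Statistical Association} {\bf 107}, 688--700.

{\sc van der Vaart, A. W.} (1998). {\it Asymptotic Statistics}. Cambridge University Press.

{\sc Wang, X., Zhou, J., Parast, L. \& Greene, T.} (2024). Semiparametric joint modeling to estimate the treatment effect on a longitudinal surrogate with application to chronic kidney disease trials. arXiv:2412.14124.

{\sc Zeng, D. \& Cai, J.} (2010). A semiparametric additive rate model for recurrent events with an informative terminal event. {\it Biometrika} {\bf 97}, 699--712.

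}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The regularity conditions are as follows.
\begin{enumerate}
\item[(C1)] Subjects are independent and identically distributed; $\bZ$, $\tilde\bZ(\cdot)$ and $J$ are bounded; and $P(T=\tau)>0$.
\item[(C2)] $\Lambda_0$ is finite, absolutely continuous and strictly increasing on $[0,\tau]$, and the Cox information matrix $\Omega$ is nonsingular.
\item[(C3)] For some $c_0$, almost surely the eigenvalues of $V$ lie in $[1/c_0,c_0]$ and $E(|\br|^4\mid X)\le c_0$.
\item[(C4)] On $[0,\tau]\times[0,{\rm ess\,sup}\,U]$, $H$ agrees with an element of $\Hsc$, which we also denote by $H$.
\item[(C5)] $\Isc$ is nonsingular.
\end{enumerate}
Let $M(t)=I(T\le t,\Delta=1)-\Lambda_0(t\wedge T)e^{\Beta^\tr\bZ}$ and $S_q=\int q\,dM=\Delta q(T,\bZ)-Bq$. The martingale isometry gives $E(S_qS_{q'})=\langle q,q'\rangle$, the inner product of $\Qsc$.

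\bigskip
\noindent{\bf Proof of (\ref{sandwich})}

The upper bound follows by taking $q=0$. Since $Bq=\Delta q-S_q$, we have $E(Bq)^2\le4\|q\|^2$. Write $|f|_V=(Ef^\tr V^{-1}f)^{1/2}$. Then
\[
|\bG b+\Tsc h|_V\le|\bG b+\Tsc h+dBq|_V+2\rho\|q\|\le(1+4\rho^2)^{1/2}\big(|\bG b+\Tsc h+dBq|_V^2+\|q\|^2\big)^{1/2}.
\]
Taking infima gives the lower bound.

\bigskip
\noindent{\bf Proof of Theorem 1}

Assume $c\ne0$ and put $b=\Isc^{-1}c$, so that $c^\tr b=b^\tr\Isc b=c^\tr\Isc^{-1}c$. Suppose that a family is differentiable in quadratic mean with Fisher information $i>0$, and that $\bbeta(P_\epsilon)=\bbeta+\epsilon b$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) then bounds the displayed risk below by $(c^\tr b)^2/i$. It therefore suffices to construct such families with $i$ arbitrarily close to $b^\tr\Isc b$. Fix $(h,q)$ that nearly attains the infimum in (\ref{info}).

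Multiply the hazard of $D$ by $e^{\epsilon q}$. The result is again a Cox model, with residual $U_\epsilon=\int_0^Te^{\epsilon q+\Beta^\tr\bZ}d\Lambda_0$. Let $\mu_\epsilon$ be the mean (\ref{mean}) computed from $\bbeta+\epsilon b$, $H_\epsilon=H+\epsilon h$ and $U_\epsilon$. Uniformly in $X$,
\[
\mu_\epsilon=\mu+\epsilon\dot\mu+o(\epsilon),\qquad\dot\mu=\bG b+\Tsc h+dBq .
\]
For a large constant $\ell$, put
\[
\bar\br=\br I(|\br|\le\ell)-E\{\br I(|\br|\le\ell)\mid X\},\qquad \Gamma=E(\br\bar\br^\tr\mid X).
\]
The matrix $\Gamma$ is symmetric. By (C3), both $\Gamma$ and ${\rm var}(\bar\br\mid X)$ tend to $V$ uniformly as $\ell\to\infty$. Multiply the conditional law of $\bY$ given $X$ by
\[
1+(\mu_\epsilon-\mu)^\tr\Gamma^{-1}\bar\br .
\]
For small $\epsilon$ this gives a probability law with mean exactly $\mu_\epsilon$.

The resulting law $P_\epsilon$ belongs to $\Msc$. Indeed, take $v=\xi$ and $\alpha_0=H_\epsilon-\partial_uH_\epsilon$, draw $\bY$ given $X$ as above, and define $e(s_j)$ by (\ref{model}). The likelihood ratio of $P_\epsilon$ to $P$ is uniformly $1+\epsilon S+o(\epsilon)$, with the bounded score
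\begin{equation}
S=S_q+\dot\mu^\tr\Gamma^{-1}\bar\br. \label{score}
\end{equation}
Hence the family is differentiable in quadratic mean. As $\ell\to\infty$, its information tends to $\|q\|^2+E\dot\mu^\tr V^{-1}\dot\mu$, as required.

If $P$ is a Gaussian mixed model, then $d=0$ and we may take $q=0$. Keep $e$, take $v=\xi$, and add $\epsilon(h-\partial_uh)(t,\xi)$ to $\alpha_0$ and $\epsilon b$ to $\bbeta$. This family lies in $\Msc_0$. Given $(X,\xi)$, it shifts a normal vector by $\epsilon$ times a bounded vector, so the law of $(X,\xi,\bY)$ is differentiable in quadratic mean. That property is preserved under measurable maps, with the score replaced by its conditional expectation (van der Vaart, 1998, Lemma 25.34). Under $P$, $\xi$ and $\bY$ are independent given $X$. The observed score is therefore $(\bG b+\Tsc h)^\tr V^{-1}\br$, whose variance is the expression minimized in (\ref{info}). \hfill$\square$

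\bigskip
\noindent{\bf Proof of Theorem 2}

Write $\Pn$ for the average over the main sample and $\|a\|_n^2=\Pn|a|^2$. Write $P[\cdot]$ for integration over a new $X$ with estimated functions held fixed.

\medskip
\noindent{\it Step 1: the Cox fit.} Let $s^{(0)}$, $\bar z$ and $\zeta$ be the limits of $S^{(0)}$, $\bar\bZ$ and $\widehat\zeta$. For a value $x$ of $X$ with covariate $z$ and follow-up time $t$, define the uniformly bounded function
\[
q_x(s,\bZ)=e^{\Beta^\tr z}I(s\le t)/s^{(0)}(s)+\zeta(x)^\tr\Omega^{-1}\{\bZ-\bar z(s)\}.
\]
Splitting $q$ into the orthogonal parts $\gamma^\tr(\bZ-\bar z)$ and $\gamma^\tr\bar z+q_0$ shows that $\langle q_x,q\rangle=Bq(x)$.

Under (C1)--(C2), the expansions of Andersen \& Gill (1982) for $\widehat\Beta$ and $\widehat\Lambda_0$ give
\begin{equation}
D_n(x):=n^{1/2}\{\widehat U(x)-U(x)\}=n^{1/2}\Pn S_{q_x}+o_p(1) \label{cox}
\end{equation}
uniformly in $x$, and $D_n$ is asymptotically tight in the uniform norm. Also, $\widehat\kappa$ converges uniformly to $\kappa(x,x')=\langle q_x,q_{x'}\rangle$, and the matrix $(\widehat\kappa_{il})$ is positive semidefinite by construction. For integrable $f(X)$ with values in a separable Hilbert space,
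\begin{equation}
\Pn(fD_n)=P[fD_n]+o_p(1),\quad\text{and $P[fD_n]$ is asymptotically tight}. \label{lln}
\end{equation}
For the first claim, approximate $D_n$ uniformly, with high probability, by one of finitely many fixed functions, and apply the law of large numbers to each. The second claim holds because $P[fD_n]$ is a continuous image of $D_n$.

\medskip
\noindent{\it Step 2: the operator $\Tsc$.} Let $\Phi(X)$ and $\dot\Phi(X)$, which map $\mathbb R^J$ to $\Hsc$, be the adjoints of $h\mapsto\Tsc h(X)$ and $h\mapsto\Tsc\partial_uh(X)$. Let $\widehat\Phi$ be $\Phi$ evaluated at $\widehat U$. By Sobolev embedding, $h$, $\partial_uh$ and $\partial_u^2h$ are bounded and H\"older of order $1/2$ in $u$, uniformly over the unit ball of $\Hsc$. Hence these operators are uniformly bounded, and
\begin{equation}
\widehat\Phi=\Phi+(\widehat U-U)\dot\Phi+O(|\widehat U-U|^{3/2}). \label{taylor}
\end{equation}
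Put $R=E\Phi\Phi^*$ and $\widehat R=\Pn\widehat\Phi\widehat\Phi^*$. A variance bound in the Hilbert--Schmidt norm and (\ref{taylor}) give $\|\widehat R-R\|=O_p(n^{-1/2})$. The kernel of $R$ consists of the $h$ with $\Tsc h=0$ almost surely. We claim that
\begin{equation}
\Tsc h=0\ \text{a.s.}\quad\Longrightarrow\quad\Tsc\partial_uh=0\ \text{a.s.} \label{ker}
\end{equation}
Condition on $(\bZ,C,N)$ and take a visit $s<C$. Put $u_-=\Lambda_0(s)e^{\Beta^\tr\bZ}$ and $u_+=\Lambda_0(C)e^{\Beta^\tr\bZ}$, so that $u_-<u_+$. Since $\xi$ has a positive density, $\Tsc h=0$ forces $h(s,\cdot)=\partial_uh(s,\cdot)$ on $(u_-,u_+)$ and $h(s,u_+)=0$. Thus $h(s,\cdot)$ and its first two derivatives vanish on $[u_-,u_+]$. This interval contains $U$ whenever the visit takes place, which proves (\ref{ker}).

\medskip
\noindent{\it Step 3: the pilot estimates.} Let $R_1$ be the analogue of $R$ for the map $(b,h)\mapsto\bG b+\Tsc h$. Put $\vartheta=(\bbeta,H)$ and $\lambda=n_0^{-1/4}$. The ridge solution has the form $(\widehat R_1+\lambda)^{-1}\widehat g_1$. As in Step 2, both $\widehat R_1-R_1$ and $\widehat g_1-R_1\vartheta$ are $O_p(n_0^{-1/2})$. The solution therefore differs from $(R_1+\lambda)^{-1}R_1\vartheta$ by $O_p(n_0^{-1/4})$.

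By the spectral theorem, the latter converges in norm to $\vartheta-(b_0,h_0)$ for some $(b_0,h_0)\in\ker R_1$. Condition (C5) gives $b_0=0$, so $\Tsc h_0=0$ almost surely. By (\ref{ker}), $\widehat\mu$ and $\widehat d$ are consistent in the essential supremum norm.

Nearest neighbor regression is $L_2$ consistent for every square integrable response when the number of neighbors tends to infinity and is $o(n_0)$ (Stone, 1977). Eigenvalue truncation is the projection onto a convex set that contains $V$. Hence $\widehat V$ is bounded and $P\|\widehat V-V\|^2=o_p(1)$.

\medskip
\noindent{\it Step 4: the optimal population weights.} Fix $c\ne0$. Let $\mathcal R$ be the $L_2$ closure of $\Tsc\Hsc$. For square integrable $a(X)\in\mathbb R^J$, put $q_a=P[a^\tr d\,q_X]\in\Qsc$, so that $\langle q_a,q\rangle=E(a^\tr d\,Bq)$. Consider minimizing
\[
Q(a)=E(a^\tr Va)+\|q_a\|^2\quad\text{subject to}\quad E(\bG^\tr a)=c,\quad a\perp\mathcal R .
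\]
By (C5), no $\bG b$ with $b\ne0$ lies in $\mathcal R$, so the constraints are feasible. The norm $Q^{1/2}$ is equivalent to the $L_2$ norm, so there is a unique minimizer $a_*$, and it is linear in $c$. With $q_*=q_{a_*}$, the first-order condition is
\begin{equation}
Va_*+dBq_*=\bG b_*+f_*\quad\text{for some } b_*\in\mathbb R^m,\ f_*\in\mathcal R. \label{foc}
\end{equation}
Taking the inner product with $a_*$ gives $Q(a_*)=c^\tr b_*$. For any $(b,h,q)$,
\begin{equation}
c^\tr b=E\{a_*^\tr(\bG b+\Tsc h+dBq)\}-\langle q_*,q\rangle, \label{grad}
\end{equation}
so the Cauchy--Schwarz inequality gives $(c^\tr b)^2\le Q(a_*)\,b^\tr\Isc b$. Conversely, taking $q=-q_*$ and $\Tsc h\to f_*$ in (\ref{info}) gives $b_*^\tr\Isc b_*\le Q(a_*)$. Therefore
\[
Q(a_*)=\sup_{b\ne0}\frac{(c^\tr b)^2}{b^\tr\Isc b}=c^\tr\Isc^{-1}c .
\]

\medskip
\noindent{\it Step 5: the sample weights.} Define the quadratic forms
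\[
Q_n(a)=\Pn a^\tr\widehat Va+n^{-2}\sum_{i,l}(a_i^\tr\widehat d_i)\widehat\kappa_{il}(a_l^\tr\widehat d_l),\qquad F_n(a)=Q_n(a)+n\|\Pn\widehat\Phi a\|_\Hsc^2 .
\]
Then $F_n(a)=a^\tr Wa/n$ and $\|a\|_n^2/c_0\le Q_n(a)\le O_p(1)\|a\|_n^2$. By least squares algebra, $c^\tr\widehat\bbeta=\Pn\widehat a^\tr\bY$, where $\widehat a$ minimizes $F_n$ subject to $\Pn\bG^\tr a=c$. The minimum equals $nc^\tr(\mathbb G^\tr W^{-1}\mathbb G)^{-1}c$.

The bilinear form of $Q_n$ satisfies $Q_n(a,a_*)=\Pn a^\tr\omega_n$, where $\omega_n=\widehat Va_*+\widehat d\,\Pn\{\widehat\kappa(\cdot,X)\widehat d^{\,\tr}a_*\}$. Steps 1 and 3, together with the law of large numbers for $a_*^\tr d\,q_X$ in the closure of $\Qsc$, give
\begin{equation}
\|\omega_n-Va_*-dBq_*\|_n=o_p(1). \label{omega}
\end{equation}
In particular, $Q_n(a_*)\to Q(a_*)$ in probability.

We first bound $F_n(\widehat a)$ from above. By (\ref{lln}) and (\ref{taylor}),
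\[
g_n:=n^{1/2}\Pn\widehat\Phi a_*=n^{1/2}\Pn\Phi a_*+P[\dot\Phi a_*D_n]+o_p(1).
\]
The first term is tight by the central limit theorem in $\Hsc$, because $E\Phi a_*=0$. The second is tight by (\ref{lln}). Both are orthogonal to $\ker R$, the second because of (\ref{ker}). Let $\lambda_n=n^{-1/4}$. The contractions $\lambda_n(R+\lambda_n)^{-1}$ tend to zero pointwise on $(\ker R)^\perp$, and hence uniformly on its compact subsets. Set
\[
\widetilde a=a_*-n^{-1/2}\widehat\Phi^*(R+\lambda_n)^{-1}g_n .
\]
Then $\|\widetilde a-a_*\|_n=O_p(n^{-1/4})$, and
\[
n^{1/2}\Pn\widehat\Phi\widetilde a=\lambda_n(R+\lambda_n)^{-1}g_n+(R-\widehat R)(R+\lambda_n)^{-1}g_n=o_p(1).
\]
Apply this construction with $c$ equal to each coordinate vector. The matrix whose columns are the resulting $\Pn\bG^\tr\widetilde a$ tends to the identity. With probability tending to one, a linear combination of these weights, with coefficients tending to $c$, therefore satisfies the constraint exactly. It follows that
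\begin{equation}
F_n(\widehat a)\le Q(a_*)+o_p(1). \label{upper}
\end{equation}

By (\ref{upper}), $\|\widehat a\|_n=O_p(1)$ and $\|\Pn\widehat\Phi\widehat a\|_\Hsc=o_p(1)$. Thus $\Pn\widehat a^\tr\Tsc h=o_p(1)$ for each $h\in\Hsc$, and approximation in $L_2$ gives $\Pn\widehat a^\tr f_*=o_p(1)$. Equations (\ref{foc}) and (\ref{omega}) now give $Q_n(\widehat a,a_*)=c^\tr b_*+o_p(1)=Q(a_*)+o_p(1)$. Hence
\[
0\le Q_n(\widehat a-a_*)+n\|\Pn\widehat\Phi\widehat a\|_\Hsc^2=F_n(\widehat a)-Q(a_*)+o_p(1)\le o_p(1).
\]
This proves consistency of the variance estimator, and also shows that
\begin{equation}
\|\widehat a-a_*\|_n=o_p(1),\qquad\|\Pn\widehat\Phi\widehat a\|_\Hsc=o_p(n^{-1/2}). \label{conv}
\end{equation}

\medskip
\noindent{\it Step 6: the expansion.} By (\ref{mean}) and (\ref{taylor}),
\[
n^{1/2}c^\tr(\widehat\bbeta-\bbeta)=n^{1/2}\Pn\widehat a^\tr\br+n^{1/2}\langle\Pn\widehat\Phi\widehat a,H\rangle_\Hsc-\Pn(\widehat a^\tr d\,D_n)+o_p(1).
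\]
The weights depend only on the pilot sample and $X_1,\dots,X_n$. Given these, $n^{1/2}\Pn(\widehat a-a_*)^\tr\br$ has mean zero and variance at most $c_0\|\widehat a-a_*\|_n^2=o_p(1)$. The second term is $o_p(1)$ by (\ref{conv}). By (\ref{conv}), (\ref{lln}) and (\ref{cox}), $\Pn(\widehat a^\tr d\,D_n)=n^{1/2}\Pn S_{q_*}+o_p(1)$. Thus $c^\tr\widehat\bbeta$ is asymptotically linear with influence function
\[
\varphi=a_*^\tr\br-S_{q_*},\qquad E\varphi^2=Q(a_*)=c^\tr\Isc^{-1}c .
\]
The Cram\'er--Wold device gives the limit law. By (\ref{grad}), $E(\varphi S)=c^\tr b$ for the score (\ref{score}) and for its Gaussian counterpart. Regularity then follows from Le Cam's third lemma. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem 3}

Since $d=0$, the infimum in (\ref{info}) has $q=0$. Each leading block of $L$ whitens the corresponding block of $\Sigma$. As $h$ ranges over $\Hsc$, the functions $h_k=-\sum_{j\le k}L_{kj}h(t_j,\cdot)$ range independently over the Sobolev space of order three, because $L$ is invertible. With $f_k=b^\tr x_k-h_k$, we obtain
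\[
b^\tr\Isc b=\sum_k\inf_{h_k}E\big[I(T>t_k)\{f_k(U)-\Delta f_k'(U)\}^2\big].
\]
Condition on $(\bZ,C)$ with $C>t_k$, and let $u_+=\Lambda_0(C)e^{\Beta^\tr\bZ}$. Since $(f^2e^{-u})'=(2ff'-f^2)e^{-u}$, the conditional expectation is
\[
\int_{u_k}^{u_+}(f_k-f_k')^2e^{-u}du+f_k(u_+)^2e^{-u_+}=f_k(u_k)^2e^{-u_k}+\int_{u_k}^{u_+}h_k'(u)^2e^{-u}du .
\]
This identity is a version of the hazard isometry of Efron \& Johnstone (1990). Averaging over $(\bZ,C)$ gives (\ref{spline}). The criterion is continuous in the first-order Sobolev norm on a bounded interval, so enlarging the class of functions as stated does not change the infimum.

In the two-arm design, $u_k$ takes the values $u_\lo=\Lambda_\lo(t_k)$ and $u_\hi=\Lambda_\hi(t_k)$. We may take $h$ constant on each side of $[u_\lo,u_\hi]$. Inside this interval, $\bar\phi_k(u)$ equals $p_\lo\{\Lambda_\lo^{-1}(u)\}$ if $u<\Lambda_\lo(\tau)$, and zero otherwise.

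If $t_k>t^*$, then $\bar\phi_k$ vanishes on a subinterval. The function $h$ can then fit both arms at no cost, and the infimum is zero.

If $t_k\le t^*$, let $e_\lo$ and $e_\hi$ be the values of $b^\tr x_k-h(u_k)$ in the two arms. We must minimize
\[
p_\hi(t_k)e_\hi^2+p_\lo(t_k)e_\lo^2+\int_{u_\lo}^{u_\hi}h'^2\bar\phi_k\,du\quad\text{subject to}\quad e_\hi-e_\lo+\int_{u_\lo}^{u_\hi}h'\,du=\pm b^\tr y_k .
\]
By the Cauchy--Schwarz inequality, the minimum is
\[
(b^\tr y_k)^2\Big/\Big\{\frac1{p_\hi(t_k)}+\frac1{p_\lo(t_k)}+\int_{u_\lo}^{u_\hi}\frac{du}{\bar\phi_k(u)}\Big\}.
\]
It is attained when $(e_\hi,-e_\lo,h')$ is proportional to $(1/p_\hi,1/p_\lo,1/\bar\phi_k)$. The substitution $u=\Lambda_\lo(s)$ gives (\ref{w}). \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem 4}

(a) Each subject's retained measurements form an initial segment of the schedule, so they can be whitened by $L$. Given the $X_i$, the whitened measurements are uncorrelated with unit variance. At visit $k$ they have mean $m_k+Ay_k^\tr\bbeta$, where unbiasedness is required for all $m_k$. Let $n_{ak}$ be the number retained in arm $a$ at visit $k$. By the Gauss--Markov theorem, the smallest conditional covariance is the inverse of
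\[
\sum_k\frac{n_{\hi,k}\,n_{\lo,k}}{n_{\hi,k}+n_{\lo,k}}\,y_ky_k^\tr .
\]
Consistency of the Cox fit and continuity of $p_\lo$ give $n_{\hi,k}/n\to p_\hi(t_k)$. They also give $n_{\lo,k}/n\to p_\lo(t_k^+)$ if $t_k<t^*$, and $n_{\lo,k}/n\to0$ if $t_k>t^*$. The displayed matrix divided by $n$ thus tends to $\Isc_\AC$. This limit is nonsingular because $w_\AC$ and $w$ are positive at the same visits.

(b) For $t<t^*$, equations (\ref{w}) and (\ref{wac}) give $1/w\le1/w_\AC\le(1+\nu)/w$.

(c) Clearly $w\le w_\MM$. Without censoring before $\tau$, we have $w=w_\AC$ and $p_\lo(t^+)=\pi_\lo p_\hi(t)/\pi_\hi$. Hence $w(t)=\pi_\lo p_\hi(t)\ge\pi_\lo w_\MM(t)$.

For sharpness, take visits at $0$ and $t$, independent standard normal errors, $\psi(s)=(1,s)^\tr$, $\Lambda_\lo(s)=s$ and $\tau=\theta t+1$. Let censoring have constant hazard $\nu$ before $\tau$ in both arms. The slope entry of $\Isc^{-1}$ is $\{1/w(0)+1/w(t)\}/t^2$, and similarly for the two benchmarks. All three weights equal $\pi_\lo\pi_\hi$ at time zero, and
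\[
\frac1{w(t)}=\frac{e^{(\theta+\nu)t}}{\pi_\hi}+\frac{e^{(1+\nu)\theta t}+\nu e^{(1+\nu)t}}{(1+\nu)\pi_\lo},\qquad
\frac1{w_\AC(t)}=\frac{e^{(\theta+\nu)t}}{\pi_\hi}+\frac{e^{(1+\nu)\theta t}}{\pi_\lo}.
\]
If $\nu>0$, then $(1+\nu)\theta>\theta+\nu$, so the variance ratio in (b) tends to $1+\nu$ as $t\to\infty$. If $\nu=0$, then $1/w(t)=e^{\theta t}/(\pi_\lo\pi_\hi)$ and $1/w_\MM(t)\sim e^{\theta t}/\pi_\hi$, so the variance ratio in (c) tends to $1/\pi_\lo$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem 5}

Since $t_0>t^*$, we have $\Lambda_\lo(\tau)<\Lambda_\hi(t_0)$. Choose a smooth function $\chi$ that equals 0 on $[0,\Lambda_\lo(\tau)]$ and 1 on $[\Lambda_\hi(t_0),\infty)$. Let $f(x)=\lambda e^{-\lambda|x|}/2$, with $\lambda>0$ so small that $(e^\lambda-1)\sup|\chi-\chi'|\le1$. Because $|f(x+1)-f(x)|\le(e^\lambda-1)f(x)$, the function
\[
f_u(x)=f(x)+\{\chi(u)-\chi'(u)\}\{f(x+1)-f(x)\}
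\]
is a density for every $u$. With the same independent error process $e$, define
\begin{align*}
Y_1(t)&=\delta(t)v_1+\{\beta_0+g(t)\}A+e(t),\\
Y_2(t)&=\delta(t)\{v_2+I(A=\hi)\}+\{\beta_0+g(t)\}A+e(t).
\end{align*}
Here $v_1$ has density $f$ and is independent of $\xi$, while $v_2$ has density $f_u$ given $\xi=u$. Each pair $(v_j,\xi)$ is independent of $(A,C,N,e)$.

Both specifications have the form (\ref{nonlin}). The effect curve of the second is $g+\delta$ if arm hi is treated, and $g-\delta$ otherwise. In the latter case, start the construction from $-\delta$.

The law of $X$ is the same under both. Since $E\{\chi(\xi)-\chi'(\xi)\mid\xi>u\}=\chi(u)$, the density of $v_2$ given $X$ is
\[
f(x)+\{\chi(U)-\Delta\chi'(U)\}\{f(x+1)-f(x)\}.
\]
In arm lo we have $U\le\Lambda_\lo(\tau)$, so $v_2$ has conditional density $f$. In arm hi with $T>t_0$ we have $U>\Lambda_\hi(t_0)$, so $v_2+1$ has conditional density $f$. In arm hi with $T\le t_0$, the function $\delta$ vanishes at every visit. In each case, $\bY$ has the same conditional law given $X$ under the two specifications. \hfill$\square$

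\end{document}
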